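# Computational Lower Bounds for Data-Dependent Regret in Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsai, Lin, and Li proved gradual-variation and small-loss regret bounds for online portfolio selection without the no-junk-bonds assumption. Assuming that noisy $k$-XOR is hard, we limit how far any polynomial-time algorithm can improve them. Consider $d$ assets and $T$ rounds. When $T/d$ is a large constant and the gradual variation is at most $V\ge d$, every such algorithm can be forced to have regret $\Omega(\min\{\sqrt{dV\Lambda},\,d\Lambda\})$, where $\Lambda=\log(T/d)/\log\log(T/d)$. For polynomial and quasi-polynomial horizons, the regret can be forced to be $\Omega(d\log T/\log\log T)$, even when the variation and the loss of the best portfolio are both at most $d\,\mathrm{polylog}(T)$. Against the same markets, an exponential-time algorithm has regret $O(d\log\log(T/d))$.

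## 1 Introduction

In online portfolio selection (OPS), an investor distributes wealth among $d$ assets for $T$ rounds and competes with the best constant rebalanced portfolio. For $T\ge2d$, Universal Portfolio attains the optimal worst-case regret $O(d\log(T/d))$ [7, 8], and it can be implemented in polynomial time [17]. Hence, in the worst case, efficiency does not change the order of the regret. We show that it does on easy data.

Tsai, Lin, and Li [23] proved two data-dependent bounds that allow arbitrarily small price relatives. Both are attained in $\tilde O(d)$ time per round.

- Their *gradual-variation bound* is $O(\sqrt{dV_T}\log T+d\log T)$, where $V_T$ measures the change of consecutive gradients in a local norm.
- Their *small-loss bound* is $O(\sqrt{dL_T^\star}\log T+d\log^2T)$, where $L_T^\star$ is the loss of the best portfolio.

If a bound $V\ge V_T$ is known in advance, their analysis also gives (Remark 6.2)
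$$
R_T=O\Big(\sqrt{dV\log(T/d)}+d\log(T/d)\Big).\tag{1}
$$

None of these bounds ever falls below the worst-case rate. Under the no-junk-bonds assumption, which bounds the price relatives away from zero, efficient algorithms have regret logarithmic in the loss or in the variation of the prices [6, 14, 20]. Hazan and Kale [14] and Tsai et al. [23] asked whether results of this kind survive without that assumption. We prove the following.

**Theorem 1.1 (informal).** *Assume that noisy $k$-XOR is hard (Assumptions 1 and 2). Against every polynomial-time algorithm, a market can achieve each of the following.*

1. *For $T/d$ a large constant and $V\ge d$, it keeps $V_T\le V$ and forces*
$$R_T=\Omega\big(\min\{\sqrt{dV\Lambda},\,d\Lambda\}\big),\qquad \Lambda:=\frac{\log(T/d)}{\log\log(T/d)}.$$
2. *For $T$ polynomial or quasi-polynomial in $d$, it keeps $L_T^\star$ and $V_T$ below $d\,\mathrm{polylog}(T)$ and forces $R_T=\Omega(d\log T/\log\log T)$.*

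*An exponential-time algorithm has regret $O(d\log\log(T/d))$ against both markets.*

By the first statement, the square-root term in (1) is necessary until it reaches the worst-case rate, up to a doubly logarithmic factor. At $V\asymp d\log(T/d)$, the near-linear-time algorithm of [23] is therefore optimal among all polynomial-time algorithms, up to the same factor. By the second statement, no efficient algorithm has regret $d\,\mathrm{polylog}(d+L_T^\star)$. In both cases, efficiency raises the regret per asset exponentially.

**Technical Contributions.** The losses in OPS are convex and every portfolio is an admissible comparator, so the problem has no explicit combinatorial constraint to exploit. The proof has three parts.

- Lemma 3.2 decomposes a bounded function correlated with the parity of $k$ bits into a polynomial of degree below $k/2$ and a sparse correction. The correction is *non-negative and has mean at most one*. The bound on the mean is what yields the exponent $1/2$.
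- Section 5 stores the corrections as portfolio weights. Since they are sparse, most assets are left unused, and they can serve for a fresh hard instance at a smaller scale. The regret accumulates over the scales.
- The variation $V_T$ is evaluated at the algorithm's own iterates, so an algorithm could inflate it deliberately. Our market penalizes concentrated portfolios and trades only lightly held assets, which bounds $V_T$ on every play.

**Notations.** We write $[N]=\{1,\dots,N\}$, $\Delta$ for the probability simplex in $\mathbb R^d$, and $\odot$ for the entrywise product. The $i$-th entry of $x$ is $x(i)$. The vectors $e$, $e_i$, and $e_B$ are the all-ones vector, the $i$-th basis vector, and the indicator of a set $B$. For $z\in\mathbb F_2^k$ and $A\subseteq[k]$, let $\chi_A(z)=(-1)^{\sum_{i\in A}z(i)}$ and $\chi=\chi_{[k]}$. The Fourier coefficients of $p:\mathbb F_2^k\to\mathbb R$ are $\hat p(A)=\mathbb E[p\chi_A]$. Implied constants are universal unless stated otherwise.

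## 2 Related Works

### 2.1 Regret Bounds for OPS

Jézéquel et al. [15] obtained $O(d\log T)$ regret at a much lower cost than Universal Portfolio. Jouanne et al. [16] recently obtained it with per-round time independent of $T$. Putta and Agrawal [21] studied data-dependent bounds with predicted returns. All of these are upper bounds.

The classical minimax lower bound uses data with large loss and large variation. The lower bound of Zimmert et al. [25] concerns one particular algorithm. We know of no earlier computational lower bound for small-loss or gradual-variation regret in OPS.

### 2.2 Computational Lower Bounds in Learning

The closest result we know is due to Assos, Brahmbhatt, and Hazan [3]. Under a planted-clique-type assumption, they prove a computational gap for exp-concave losses when the comparator switches among a few points. Hardness is also known for sparse linear regression, both online [12] and offline [5, 13]. In these problems the comparator class is combinatorial. Our comparator is fixed and ranges over the whole simplex.

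### 2.3 Polynomials That Approximate Parity

We take two ideas from Daniely [9]. One is to hide labels in XOR constraints by random sign flips. The other is to replace parity by a low-degree polynomial that agrees with it on most inputs, and then treat the monomials as features. Lemma 3.3 is a one-sided version of his polynomial.

Decompositions into a simple part and a sparse part also appear in Feige's reductions between random constraint problems [10] and in the non-rigidity theorem of Alman and Williams [2]. Lemma 3.2 uses the perfect nonlinear maps of Nyberg [19].

## 3 Noisy XOR and One-Sided Decompositions

### 3.1 Hardness Assumptions

An instance of noisy $k$-XOR on $n$ variables, also called sparse learning parity with noise, consists of $m$ samples $(I_l,y_l)$. The $I_l$ are independent uniform injections $[k]\to[n]$.

- Under the *null* law, the $y_l$ are independent uniform signs.
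- Under the *planted* law, $y_l=\chi(s\circ I_l)\,\nu_l$. The secret $s\in\mathbb F_2^n$ is uniform, and the $\nu_l$ are independent signs equal to $-1$ with probability $1/4$.

The *advantage* of a test is the difference between its acceptance probabilities under the two laws.

**Assumption 1.** For every fixed $k\ge3$, every polynomial-time test using $m\le n^{(k-1)/2}$ samples has advantage $o(1)$.

**Assumption 2.** For every constant $C$, the following holds when $C^{-1}\log\log n\le k\le C\log\log n$ and $m\le n^{k/3}$. Every test running in time $\exp(\log^Cn)$ has advantage at most $\log^{-C}n$ for all large $n$.

Assumption 1 follows from the standard conjecture that polynomial time requires $n^{k/2-o(1)}$ samples. That conjecture goes back to [1, 10] and is supported by statistical-query, sum-of-squares, and low-degree lower bounds [11, 18, 4]. Assumption 2 is a version with slowly growing arity; growing arity is also assumed in [9]. At these densities, known algorithms take time $\exp(n^{\Omega(1)})$ [22, 4].

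### 3.2 Gadgets

**Definition 3.1.** Let $K\ge M$ be positive integers with $K$ odd, and let $\kappa\ge1$. A *$(k,D,M,K,\kappa)$-gadget* is a pair of functions $p,c:\mathbb F_2^k\to\mathbb Q$ with the following properties under the uniform distribution.

1. The function $p$ has at most $K$ non-zero Fourier coefficients, all on sets of size at most $D$, and $\mu:=\sum_A|\hat p(A)|\le K$.
2. The correction satisfies $0\le c\le K$, $\Pr(c>0)\le1/M$, and $\mathbb Ec\le\kappa$.
3. The sum $q:=p+c$ satisfies $|q|\le1$ and $\mathbb E[\chi q]\ge1/4$.

**Lemma 3.2.** *For every $M=2^r$ with $r\ge1$, there is a gadget with $k=2^{4r+10}$, $D=k/2-1$, $K=64M^3+1$, and $\kappa=1$.*

**Lemma 3.3.** *For every multiple $k\ge96$ of $32$, there is a gadget with $D=k/4$, $M=2^{k/32}$, and $\kappa=K=2^{5k}+1$.*

Both are proved in Appendix A.

## 4 "Easy" Data in Online Portfolio Selection

At round $t$, Investor announces $x_t\in\Delta$. Market then announces a non-zero $a_t\in\mathbb R_+^d$, and Investor loses $f_t(x_t)$, where $f_t(x)=-\log\langle a_t,x\rangle$. The regret is
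$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\Delta}\sum_{t=1}^Tf_t(x).$$

Let $\pi_t(x)=-x\odot\nabla f_t(x)=x\odot a_t/\langle a_t,x\rangle$. The gradual variation of [23] and its upper bound depending only on the data are
$$
V_T=\sum_{t=2}^T\|\pi_t(x_{t-1})-\pi_{t-1}(x_{t-1})\|_2^2,\qquad
\bar V_T=\sum_{t=2}^T\sup_{x}\|\pi_t(x)-\pi_{t-1}(x)\|_2^2 .
$$
Rescaling $a_t$ changes none of these quantities. With $\tilde a_t=a_t/\|a_t\|_\infty$, define
$$
L_T^\star=\min_{x\in\Delta}\sum_{t=1}^T-\log\langle\tilde a_t,x\rangle,\qquad
S_T^\star=\min_{x\in\Delta}\sum_{t=1}^T\big(1-\langle\tilde a_t,x\rangle\big)\le L_T^\star .
$$
We call the second sum the *shortfall* of $x$.

An algorithm is *efficient* if, on rational inputs, it outputs rational portfolios in total time polynomial in $d$, $T$, and the input length. It may be randomized. It may also know $T$ and any promised bounds on the quantities above.

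The following routine discretization bound serves as our benchmark without time limits. Its proof is in Appendix B.

**Proposition 4.1.** *Given $T,S\ge2d$, there is an algorithm that, whenever $S_T^\star\le S$, satisfies*
$$R_T\le12d+d\log\Big(1+\frac{2S}{d}\log\frac Td\Big).$$

## 5 A Multi-Scale Market

The market runs in phases. In each phase it offers bets on $m$ random walks, and the sign of each walk's endpoint is hidden in an XOR sample. The bets look fair to an efficient investor. A portfolio built from the secret evaluates $q=p+c$ and predicts the signs with a constant advantage. It uses about a $1/M$ fraction of the assets that store $c$, so there is room for order $M$ phases.

### 5.1 Parameters and Assets

Fix a gadget, an integer $n\ge k$, and a rational $\beta\in[1/K,10^{-3}]$. Set
$$
m=K^5\,n(n-1)\cdots(n-D+1),\qquad d=3m,\qquad T_0=dK^{M+4},
$$
$$
\varepsilon=10^{-6},\qquad P=\lfloor\varepsilon M\rfloor,\qquad \tau=K^{-M},\qquad\delta=\beta/K,\qquad\sigma_j=K^{-2j}/m .
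$$

Independently for each phase $j\in[P]$, Market draws a planted instance with $m$ samples and secret $s$. We usually omit the phase index. For each *row* $l\in[m]$, Market also draws two objects:

- a *tape* of $K^2$ independent uniform signs, whose sum we call $Z_l$;
- a *mask* $r_l\in\mathbb F_2^k$, uniform subject to $\chi(r_l)=y_l\operatorname{sign}(Z_l)$.

Put $z_l=s\circ I_l+r_l$, $c_l=c(z_l)$, and $q_l=q(z_l)$.

For each $A$ with $\hat p(A)\ne0$, fix a set $A^+$ of size $D$ with $A\subseteq A^+\subseteq[k]$. A *feature* is a pair $(A,J)$ with $J:A^+\to[n]$ injective, and its value is $(-1)^{\sum_{i\in A}s(J(i))}$. A *literal* is a feature together with a sign. It is *true* if the sign equals the value.

For each such $A$, row $l$ uses the feature $(A,I_l|_{A^+})$ with the sign $\chi_A(r_l)\operatorname{sign}\hat p(A)$. This literal is true exactly when $\hat p(A)\chi_A(z_l)>0$. Hence
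$$
\sum_A2|\hat p(A)|\,\mathbf 1\{\text{the literal of row }l\text{ for }A\text{ is true}\}=p(z_l)+\mu.\tag{2}
$$

There are three kinds of assets.

- Assets $1,\dots,m$ are *correction assets*, shared by all phases.
- Each literal of each phase has its own *block* of $2K^2$ assets. These number at most $4Pm/K^2\le m$ in total. Let $B_{l,A}$ be the block of the literal that row $l$ uses for $A$.
- The remaining assets, at least $m$ of them, are *cash*.

### 5.2 The Strategy

Row $l$ is *usable* in phase $j$ if $c_l=0$ in all earlier phases and each of its features is used by at most $K^8$ other rows of phase $j$. Let $U_j$ be the set of usable rows. Define
$$
v_l=e_l+\frac2K\sum_A|\hat p(A)|\,e_{B_{l,A}},\qquad
\mathcal C_j=\{4K^2e_i:i\in[d]\}\cup\Big\{\frac1{7\kappa\sigma_jm}\sum_{l\in U_j}v_l\Big\}.
$$
A portfolio $x$ is *tame* in phase $j$ if $\langle v,x\rangle\le4$ for all $v\in\mathcal C_j$.

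**Algorithm 1 (Market's strategy).** Start with $j=1$. At round $t$, after seeing $x_t$:

1. While $j\le P$ and at most $2\varepsilon m$ rows of $U_j$ have unread signs, increase $j$.
2. If $j>P$ or $t>T_0$, play $a_t=e$.
3. *Penalty round.* Otherwise, if $x_t$ is not tame, take $v\in\mathcal C_j$ with $\langle v,x_t\rangle>4$ and play $a_t=e-\tau v$.
4. *Idle round.* Otherwise, if $t=1$ or $x_{t-1}$ is not tame, play $a_t=e$.
5. *Trading round.* Otherwise, put $\bar x_t=x_{t-1}+x_t$ and proceed as follows.
   - Let $G_t$ be the set of rows $l\in U_j$ that have unread signs and satisfy $\langle v_l,\bar x_t\rangle\le56\kappa\sigma_j/\varepsilon$.
   - Let $B^t_{l,A}$ consist of the $K^2$ assets of $B_{l,A}$ with the smallest weights in $\bar x_t$. Put $h_{t,l}=e_l+2\sum_A|\hat p(A)|\,e_{B^t_{l,A}}$.
   - With probability $\tau$, draw $l_t$ uniformly from $[m]$. Otherwise set $l_t=0$.
   - If $l_t\in G_t$, read the next sign $\xi_t$ on the tape of row $l_t$, and call the round a *reading round*.
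   - Play
$$
a_t=e+\delta\sum_{l\in G_t}\Big(\mathbf 1\{l_t=l\}(1+\xi_t)-\frac\tau m\Big)\Big(\frac{h_{t,l}}{\sigma_j}-\mu e\Big).\tag{3}
$$

The next theorem requires no hardness assumption. Its proof is in Appendix C.

**Theorem 5.1.** *Let $M$ exceed a universal constant, and let $T\ge T_0$. Against any Investor, Algorithm 1 has the following properties.*

*(i) On every play, all entries of $a_t$ are at least $1/2$, and*
$$V_T=O(\beta^2\kappa^2dM),\qquad \bar V_T,\ S_T^\star=O(dK^3),\qquad L_T^\star=O(dK^3\log T).$$

*(ii) There is an explicit test for noisy $k$-XOR with $m$ samples that runs Investor once and otherwise takes time polynomial in $T$ and the description lengths of the gadget and $\beta$. If its advantage is at most $1/M$, then $R_T=\Omega(\beta dM)$ with probability at least $0.9$.*

## 6 Data-Dependent Lower Bounds for OPS

### 6.1 Gradual-Variation Lower Bound

**Theorem 6.1.** *Suppose that Assumption 1 holds. Fix an integer $\rho$ larger than a universal constant, an integer $\lambda\ge1$, and an efficient algorithm. For infinitely many $d$, with $T=\rho d$ and $V=\lambda d$, there is a market that always ensures*
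$$V_T\le V,\qquad\bar V_T,\ S_T^\star=O\big(d\log^9(T/d)\big),$$
*and that forces, with probability at least $0.9$,*
$$R_T=\Omega\big(\min\{\sqrt{dV\Lambda},\,d\Lambda\}\big).$$
*The implied constants do not depend on $\rho$, $\lambda$, or the algorithm.*

*Proof.* Take the gadget of Lemma 3.2 with the largest $M$ such that $K^{M+4}\le\rho$. Then $T\ge T_0$, $M=\Theta(\Lambda)$, and $K^3=O(\log^9\rho)$.

Since $\kappa=1$, Theorem 5.1 gives $V_T\le C_1\beta^2dM$ for a universal $C_1$. Let $\beta_0=\min\{10^{-3},\sqrt{\lambda/(C_1M)}\}$ and choose a rational $\beta\in[\beta_0/2,\beta_0]$. Then $V_T\le V$, and $\beta\ge1/K$ because $M$ is large.

Now let $n\to\infty$ with the gadget fixed. Eventually $m\le K^5n^{k/2-1}\le n^{(k-1)/2}$. The test runs in polynomial time, so its advantage is eventually at most $1/M$. Therefore $R_T=\Omega(\beta dM)$, which is the stated bound. ∎

For example, at $V=d$, efficient algorithms have regret $\Omega(d\sqrt\Lambda)$, whereas Proposition 4.1 gives $O(d\log\Lambda)$.

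**Remark 6.2.** For a constant learning rate $\eta\le1/(16\sqrt2)$, the proof of the gradual-variation bound in [23] yields $R_T\le d\log T/\eta+4\eta V_T+O(1)$. That proof mixes the comparator with the uniform portfolio at weight $1/T$. Using weight $d/T$ instead replaces $\log T$ by $\log(T/d)$, at an additive cost of $2d$. Optimizing $\eta$ gives (1).

### 6.2 Small-Loss Lower Bound

**Theorem 6.3.** *Suppose that Assumption 2 holds. There is a universal constant $C$ with the following property. Fix an integer $\alpha\ge1$ and an efficient algorithm. For infinitely many pairs $(d,T)$ with $\log T=\Theta_\alpha(\log^\alpha d)$, there is a market that always ensures*
$$L_T^\star,\ \bar V_T\le d\log^CT,$$
*and that forces, with probability at least $0.9$,*
$$R_T=\Omega\Big(\frac{d\log T}{\log\log T}\Big).$$

*Proof.* Take the gadget of Lemma 3.3 and let $k\to\infty$. Set $\beta=10^{-3}$, $T=T_0$, and $\log_2n=\lceil(kM)^{1/\alpha}/k\rceil$. Then
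$$\log d=\Theta\big((kM)^{1/\alpha}\big),\qquad\log T=\log d+(M+4)\log K=\Theta(kM).$$
Thus $M=\Theta(\log T/\log\log T)$. Since $K\le2M^{160}$, Theorem 5.1(i) gives the bounds on $L_T^\star$ and $\bar V_T$.

Moreover, $k=\Theta_\alpha(\log\log n)$, and eventually $m\le K^5n^{k/4}\le n^{k/3}$. Both $M$ and $\log T$ are polylogarithmic in $n$. By Assumption 2, the advantage of the test is eventually at most $1/M$, and Theorem 5.1(ii) applies. ∎

The case $\alpha=1$ has $T=\mathrm{poly}(d)$. For every $\alpha$, we have $\log(d+L_T^\star)=O(\log d)$. Taking $\alpha$ large therefore excludes every efficient guarantee of the form
$$R_T\le d\,(1+L_T^\star/d)^{1/(2C)}\,\mathrm{polylog}(d+L_T^\star),$$
even one that holds only with probability $1/2$. The same is true with $\bar V_T$ in place of $L_T^\star$.

## 7 Concluding Remarks

If noisy XOR is hard, polynomial-time algorithms suffer almost the worst-case regret on data for which the minimax regret per asset is exponentially smaller. Proposition 4.1 shows that the lower bounds for these markets cannot hold without a restriction on computation.

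The results are asymptotic, and we have not optimized the large constants. Three questions remain.

- The additive term of (1) is matched, up to the factor $\log\log(T/d)$, only when $V\gtrsim d\Lambda$. We do not know whether an efficient algorithm attains $\sqrt{dV\Lambda}$ for smaller $V$.
- Theorem 6.3 shows that some power of $L_T^\star/d$ is necessary, but it does not identify the best one.
- Bounds with an additive $d^2$, such as the one discussed at the end of [23], are not excluded. Such a term is already at least of the worst-case order unless $T$ is exponential in $d$.

## Appendix A. Proofs in Section 3 (Gadgets)

### A.1 Proof of Lemma 3.2

For $b\le a$, define a map $\mathbb F_2^{2a}\to\mathbb F_2^b$ by viewing the input as two elements of $\mathbb F_{2^a}$ and returning $b$ coordinates of their product. Every non-zero linear combination of the outputs is a non-degenerate bilinear form. All Fourier coefficients of its $\pm1$ version therefore have modulus $2^{-a}$.

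Let $h=r+2$. Take such maps $\Phi_0:\mathbb F_2^{2h+2}\to\mathbb F_2^r$ and $\Phi_1:\mathbb F_2^{2h}\to\mathbb F_2^{r+2}$. Their graphs $\Gamma_0$ and $\Gamma_1$ both lie in
$$H=\mathbb F_2^{2h}\times\mathbb F_2^2\times\mathbb F_2^r,$$
with densities $2^{-r}$ and $2^{-r-2}$. For $\omega=(\omega_1,\omega_2,\omega_3)\in H$, let $\phi_i(\omega)$ be the mean of $(-1)^{\omega\cdot g}$ over $g\in\Gamma_i$. Then
$$|\phi_0(\omega)|=2^{-h-1},\qquad|\phi_1(\omega)|=2^{-h}\qquad\text{if }\omega_3\ne0.\tag{4}$$
If $\omega_3=0$ and $\omega\ne0$, then $\phi_0(\omega)=0$.

**A decomposition on $H\times\mathbb F_2$.** Put $c_0=2^r\mathbf 1_{\Gamma_0}$ and $c_1=2^{r+1}\mathbf 1_{\Gamma_1}$. Let $\bar c_i$ be the average of $c_i$ over the third factor of $H$. Then $\bar c_0=1$, while $\bar c_1$ takes values in $\{0,2\}$ and has mean $1/2$. Define
$$c(g,i)=c_i(g),\qquad q(g,i)=\bar c_i(g)-1,\qquad p=q-c.$$
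We have $0\le c\le2M$, $\Pr(c>0)\le1/M$, and $\mathbb Ec=3/4$. Also $|q|\le1$ and $\mathbb E[(-1)^iq]=1/4$.

The Fourier transforms of $c_0$ and $c_1$ are $\phi_0$ and $\phi_1/2$. By (4), they have equal moduli when $\omega_3\ne0$. For such $\omega$, define $\epsilon_\omega\in\mathbb F_2$ by $(-1)^{\epsilon_\omega}=\operatorname{sign}(\phi_0(\omega)\phi_1(\omega))$. Then
$$p(g,i)=-1-\sum_{\omega_3\ne0}\phi_0(\omega)(-1)^{\omega\cdot g+\epsilon_\omega i}.\tag{5}$$
This expansion has at most $|H|=64M^3$ terms, each with a coefficient of modulus at most one.

**Embedding in the cube.** Index the coordinates of $\mathbb F_2^k$ by $\Gamma_0\times\Gamma_1$, so that $k=2^{4h+2}$. Let $\Psi:\mathbb F_2^k\to H\times\mathbb F_2$ be the linear map that sends the basis vector indexed by $(g_0,g_1)$ to $(g_0+g_1,1)$. The character $(-1)^{\omega\cdot g+\epsilon i}$ pulls back to some $\chi_A$. Averaging it over the basis vectors gives
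$$1-2|A|/k=(-1)^\epsilon\phi_0(\omega)\phi_1(\omega).$$

The right side is less than one unless $(\omega,\epsilon)=0$. Hence $\Psi$ is onto and preserves the uniform distribution. The character $(-1)^i$ pulls back to $\chi$. For every character in (5), the right side is positive, so $|A|\le k/2-1$. Thus $(p\circ\Psi,c\circ\Psi)$ is the required gadget. ∎

### A.2 Proof of Lemma 3.3

Let $w$ be the Hamming weight of $z$ minus $3k/8$, so that $\chi(z)=(-1)^w$. Define
$$p(z)=\sum_{i=0}^{D-1}(-2)^i\binom wi-4^k\binom wD,\qquad c=\chi-p.$$
Then $p$ has degree at most $D$, and $q=\chi$.

If $0\le w<D$, the binomial theorem gives $c=0$. For every other integer $w$, we have $\binom wD\ge1$, because $D$ is even. Every binomial coefficient above has modulus at most $2^k$, so the sum over $i$ has modulus at most $2^{D+k}\le4^k-1$. Therefore $c\ge0$.

Both $|p|$ and $c$ are at most $2\cdot8^k$. It follows that $\sum_A|\hat p(A)|\le2\cdot16^k\le K$. Finally, Hoeffding's inequality gives $\Pr(c>0)\le2\exp(-k/32)\le2^{-k/32}$ for $k\ge96$. ∎

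## Appendix B. Proof of Proposition 4.1 (Unrestricted Time)

Assume $\|a_t\|_\infty=1$. Let $u^\star$ minimize the loss and let $x^0$ minimize the shortfall. First-order optimality gives $\sum_t\langle a_t,x^0\rangle/\langle a_t,u^\star\rangle\le T$. For $y\in[0,1]$ and $y^\star\in(0,1]$,
$$y/y^\star-1\ge y(2-y^\star)-1\ge(1-y^\star)-2(1-y).$$
Summing over the rounds shows that $u^\star$ has shortfall at most $2S$. The portfolio $u=(1-d/T)u^\star+e/T$ then has shortfall at most $3S$, and its loss exceeds that of $u^\star$ by at most $2d$.

Let $\eta=d/S\le1/2$. Round each $Tu(i)\ge1$ down to a power $(1+\eta)^{n_i}$, and normalize to obtain $u'\in\Delta$. Then $u/(1+\eta)\le u'\le(1+\eta)u$ entrywise.

Write $y=\langle a_t,u\rangle$ and $y'=\langle a_t,u'\rangle$. Taking inner products with $a_t$ and with $e-a_t$ gives $y-y'\le\eta\min\{y,1-y\}\le2\eta y(1-y)$. Hence
$$\log(y/y')\le(y-y')/y'\le3\eta(1-y).$$
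The rounding therefore costs at most $9d$ in total.

By Jensen's inequality, $\sum_in_i\le d\log(T/d)/\log(1+\eta)\le B:=2S\log(T/d)$. The logarithm of the number of non-negative integer vectors satisfying this bound is at most $d+d\log(1+B/d)$. The algorithm splits its initial wealth equally among the corresponding constant rebalanced portfolios [7, 24]. Its regret against each of them is at most this logarithm. Adding the three costs proves the proposition. ∎

## Appendix C. Proof of Theorem 5.1 (Analysis of the Market)

Throughout, $M$ is sufficiently large. We use repeatedly that $K\ge M$, that $m\ge K^5$, and that there are at most $PmK^2$ reading rounds.

### C.1 Proof of Part (i)

Let $\gamma=\tau K^{2P+11}$. Since $P\le\varepsilon M$, we have $\gamma\le1/4$ and $T_0\gamma^2\le d/K^2$.

A feature occurs in at most $K^8+1$ usable rows, so $\|\sum_{l\in U_j}v_l\|_\infty\le K^9$. Also $0\le h_{t,l}\le Kv_l$ and $m\sigma_j\ge K^{-2P}$. Every price vector therefore has the form
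$$a_t=e+g_t+\theta_t\big(h_{t,l_t}/\sigma_j-\mu e\big),\qquad\|g_t\|_\infty\le\gamma,\quad0\le\theta_t\le2\delta,\tag{6}$$
where the last term is present only in reading rounds. Its entries are at least $1-\gamma-2\beta\ge1/2$.

**Variation.** Let $\psi_t(x)=\|\pi_t(x)-x\|_2$. It vanishes for $t>T_0$, and
$$\|\pi_t(x)-\pi_{t-1}(x)\|_2^2\le2\psi_t(x)^2+2\psi_{t-1}(x)^2.\tag{7}$$
We have $\pi_t(x)-x=x\odot(a_t-\langle a_t,x\rangle e)/\langle a_t,x\rangle$. Outside reading rounds, (6) thus gives $\psi_t(x)\le4\gamma$ for every $x$. In reading rounds, $\psi_t(x)\le\sqrt2$. Hence $\bar V_T=O(T_0\gamma^2+PmK^2)=O(dK^3)$.

To bound $V_T$, consider a reading round, and write $l=l_t$ and $h=h_{t,l}$. By (6),
$$\psi_t(x)\le4\gamma+\frac{4\delta}{\sigma_j}\big(\|x\odot h\|_2+\langle h,x\rangle\|x\|_2\big).$$
Let $x\in\{x_{t-1},x_t\}$. We bound the two terms in parentheses separately.

- Each asset of $B^t_{l,A}$ has $\bar x_t$-weight at most $\langle e_{B_{l,A}},\bar x_t\rangle/K^2$. Thus $\|x\odot e_{B^t_{l,A}}\|_2\le\langle e_{B_{l,A}},\bar x_t\rangle/K$. The triangle inequality gives $\|x\odot h\|_2\le\langle v_l,\bar x_t\rangle$.
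- Since $x$ is tame, $\|x\|_2^2\le\|x\|_\infty\le K^{-2}$. Together with $h\le Kv_l$, this gives $\langle h,x\rangle\|x\|_2\le\langle v_l,\bar x_t\rangle$.

As $l\in G_t$, we obtain $\psi_t(x)\le4\gamma+O(\delta\kappa)$ at both iterates. By (7) and $\beta\ge1/K$,
$$V_T=O(T_0\gamma^2+PmK^2\delta^2\kappa^2)=O(\beta^2\kappa^2dM).$$

**Loss.** Let $x^0$ be uniform on the cash assets, and evaluate it on the normalized vectors $\tilde a_t$.

- In a round that is neither a penalty round nor a reading round, every cash asset attains $\|a_t\|_\infty$. The loss is zero.
- In a penalty round, the loss is at most $8K^2\tau/m$. These rounds contribute at most $24K^6=O(dK)$.
- In a reading round, the shortfall is at most one. The loss is at most $\log(2\|a_t\|_\infty)\le\log T_0$, because $\|a_t\|_\infty\le2+mK^{2P}$.

Summing proves the bounds on $S_T^\star$ and $L_T^\star$. ∎

### C.2 Proof of Part (ii)

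**Step 1: Investor gains little from trading.** Let $W_j$ be the product of $\langle a_t,x_t\rangle$ over the trading rounds of phase $j$. An empty product equals one.

The test picks $j\in[P]$ uniformly. It generates the earlier phases itself, including their secrets. It uses its input as the samples of phase $j$, and it draws the tapes and masks of that phase. It then simulates the game until phase $j$ or round $T_0$ ends, and accepts if $W_j\ge M$.

This simulation is possible because, through phase $j$, Algorithm 1 uses only the corrections of *earlier* phases. It needs neither the secret of phase $j$ nor any later data. Under the planted law, the simulation reproduces the true game.

Under the null law, the masks of phase $j$ are uniform and independent of the tapes. Each newly read sign is then uniform given the past, so (3) has conditional mean $e$. Hence $\mathbb EW_j=1$, and the test accepts with probability at most $1/M$.

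If the advantage is at most $1/M$, it follows that $\sum_j\Pr(W_j\ge M)\le2P/M\le2\varepsilon$ in the true game. So, with probability at least $1-2\varepsilon$,
$$\sum_j\log W_j\le P\log M\le0.001\,\beta Pm.\tag{8}$$

**Step 2: The comparator.** Define $u\in\Delta$ as follows.

- Each asset in the block of a true literal of phase $j$ receives $\sigma_j/K^2$. The other blocks receive zero.
- Correction asset $l$ receives $\sigma_jc_l$, where $j$ is the first phase with $c_l>0$. It receives zero if there is no such phase.
- The remaining mass is spread equally over cash.

Each non-cash weight is at most $1/(Km)$, so $u$ is well defined and $\|u\|_\infty\le1/m$. It depends only on the draws made before the game.

For $l\in U_j$, we have $u(l)=\sigma_j(c_l+\zeta_l)$, where $\zeta_l\in[0,1/K]$ is the contribution of later phases. By (2),
$$\langle h_{t,l},u\rangle/\sigma_j-\mu=q_l+\zeta_l,\qquad\langle v_l,u\rangle\le\sigma_j(c_l+5).\tag{9}$$
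In a trading round, it follows that $\langle a_t,u\rangle=1+Y_t+Y_t'$, where
$$
Y_t=\delta\,\mathbf 1\{l_t\in G_t\}\,\xi_t(q_{l_t}+\zeta_{l_t}),\qquad
Y'_t=\delta\sum_{l\in G_t}\Big(\mathbf 1\{l_t=l\}-\frac\tau m\Big)(q_l+\zeta_l).
$$
Set $Y_t=Y_t'=0$ in all other rounds.

**Step 3: Five likely events.** Condition on the secrets, tuples, tapes, and noise. The $z_l$ are then independent and uniform subject to $\chi(z_l)=\nu_l\operatorname{sign}Z_l$. Consequently, the $Pm$ pairs consisting of a tape and its $z_l$ are independent and identically distributed, and each $z_l$ is uniform.

Hölder's inequality gives $\mathbb E|Z_l|\ge(\mathbb EZ_l^2)^{3/2}/(\mathbb EZ_l^4)^{1/2}\ge K/\sqrt3$. Hence
$$\mathbb E[q_lZ_l]=\mathbb E[\nu_l]\,\mathbb E[\chi q]\,\mathbb E|Z_l|\ge\frac{K}{8\sqrt3}>0.072K.$$
Let $Z_l^*$ be the largest modulus of a partial sum of the tape. Doob's inequality gives $\mathbb E(Z_l^*)^2\le4K^2$.

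Each of the following events has probability $1-O(1/K)$.

**(E1)** *In every phase, $\sum_lc_l\le2\kappa m$.* By Chebyshev's inequality and a union bound, this fails with probability at most $PK^2/m$.

**(E2)** *In every phase, at most $3\varepsilon m$ rows are unusable.* The number of pairs $(j,l)$ with $c_l>0$ has mean and variance at most $\varepsilon m$. It exceeds $2\varepsilon m$ with probability at most $1/(\varepsilon m)$. Next, each feature of a row is shared by at most $K^5$ other rows in expectation. A row therefore violates the condition on features with probability at most $K^{-2}$. By Markov's inequality, some phase has more than $\varepsilon m$ such rows with probability at most $P/(\varepsilon K^2)\le1/K$.

**(E3)** *We have $\sum_{j,l}q_lZ_l\ge0.07PmK$ and $\sum_{j,l}(Z_l^*)^2\le5PmK^2$.* The summands have variances at most $K^2$ and $4K^6$, respectively, so Chebyshev's inequality applies.

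**(E4)** *We have $|\sum_tY'_t|\le0.001\beta Pm$.* Condition on all draws made before the game and on Investor's coins. The $Y_t'$ are then martingale differences. Each has conditional variance at most $4\delta^2$ times the conditional probability of a reading round. Thus $\mathbb E(\sum_tY_t')^2\le4\beta^2Pm$, and Chebyshev's inequality applies.

**(E5)** *There are at most $T_0/3$ trading rounds.* In a trading round, tameness gives $\sum_{l\in U_j}\langle v_l,\bar x_t\rangle\le56\kappa\sigma_jm$. At most $\varepsilon m$ rows exceed the threshold defining $G_t$, so $|G_t|\ge\varepsilon m$. The round is therefore a reading round with conditional probability at least $\varepsilon\tau$. The expected number of trading rounds is at most $PmK^2/(\varepsilon\tau)\le T_0/(3K)$, and Markov's inequality applies.

For large $M$, inequality (8) and these five events hold together with probability at least $0.9$. We assume them from now on.

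**Step 4: The regret.** By (E1), (9), and $\|u\|_\infty\le1/m$, we have $\langle v,u\rangle\le1$ for every $j$ and every $v\in\mathcal C_j$. A penalty round therefore adds at least $4\tau+\log(1-\tau)\ge2\tau$ to the regret against $u$. Rounds with $a_t=e$ add nothing.

In a trading round, $|Y_t+Y'_t|\le\delta(4\cdot\mathbf 1\{l_t\in G_t\}+2\tau)\le1/2$. Thus
$$\sum_t(Y_t+Y'_t)^2\le32\delta^2PmK^2+8\delta^2\tau^2T_0\le33\beta^2Pm\le0.033\,\beta Pm.$$
Let $N$ be the number of penalty rounds. Combining $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ with (8) and (E4) gives
$$R_T\ge2\tau N+\sum_tY_t-0.035\,\beta Pm.\tag{10}$$

*Case 1: the counter $j$ exceeds $P$ by round $T_0$.* By (E2) and the rule for ending a phase, at most $5\varepsilon Pm$ tapes are not read to the end. On each of them, the sum of the signs read differs from $Z_l$ by at most $2Z_l^*$. Using $|q_l|\le1$, $\zeta_l\le1/K$, the Cauchy–Schwarz inequality, and (E3),
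$$
\begin{aligned}
\sum_tY_t&\ge\delta\Big(\sum_{j,l}q_lZ_l-2\sum_{\text{not fully read}}Z_l^*-\frac1K\sum_{j,l}Z_l^*\Big)\\
&\ge\beta Pm\Big(0.07-10\sqrt\varepsilon-\frac{\sqrt5}K\Big)\ge0.055\,\beta Pm.
\end{aligned}
$$
By (10), $R_T\ge0.02\,\beta Pm$.

*Case 2: it does not.* Each of the first $T_0$ rounds is then a penalty, idle, or trading round. An idle round either opens a phase or follows a penalty round. By (E5), $T_0\le T_0/3+2N+P$, so $N\ge T_0/4$ and $2\tau N\ge dK^4/2$. Also $\sum_tY_t\ge-2\delta PmK^2\ge-dK^2$. Again (10) gives $R_T\ge0.02\,\beta Pm$.

Since $Pm=\Theta(dM)$, the theorem follows. ∎
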